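# On the Iteration Complexity of Iterative Spectral Ranking on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Luce spectral ranking (I-LSR) fits Bradley–Terry and Plackett–Luce models by computing a sequence of stationary distributions. It needs few iterations in practice, even on data for which the classical MM algorithm is slow. We explain this with two bounds, neither of which involves the condition number of the comparison graph.

For any data with positive counts and any starting point, each iteration multiplies the log-likelihood gap by at most $\tanh^2(F/4)$. Here $F$ is the largest sum of empirical log-odds around a cycle. This constant is optimal for every $F$.

For data drawn from the model, with bounded menu size and strength ratio, the error contracts at rate $O(\sqrt{\log^3 n/\lambda})$ with high probability. This holds on every graph with $n$ items and algebraic connectivity $\lambda\ge C\log^5 n$, whatever its degrees, and even if no comparison is repeated.

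## 1. Introduction

Learning the strengths of items from comparisons is a basic task in recommendation, sports analytics and the evaluation of language models [6]. The maximum likelihood estimate (MLE) has no closed form, so it is usually obtained by iterating a nonlinear map. Comparison graphs are often clustered or elongated, which makes it important to know how their shape affects the number of iterations.

### 1.1. Fixed-point iterations and the comparison graph

The classical map is due to Zermelo [23] and is an instance of the minorization–maximization (MM) principle [10]. Vojnović, Yun and Zhou [22] showed that its iteration count is governed by a condition number, the ratio of the maximum degree to the algebraic connectivity. Qu, Galichon, Gao and Ugander [19] identified it with Sinkhorn's algorithm and obtained a global linear rate and the exact asymptotic rate. Both rates are spectral quantities of the graph, and they approach one on graphs with bottlenecks. A faster family of Zermelo-type maps was proposed in [15] and analyzed in [8].

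Spectral methods instead estimate the strengths by the stationary distribution of a Markov chain [1, 14]. The statistical error after one or two such steps has been studied in depth [3, 5]. Those results measure the distance to the true parameter, and do not give the speed at which further steps approach the MLE.

### 1.2. I-LSR as a likelihood algorithm

Maystre and Grossglauser [11] wrote the likelihood equations as the balance equations of a chain whose rates depend on the unknown strengths. Their algorithm, I-LSR, alternates between updating the rates and computing the stationary distribution. A related iteration is used for free energies [20]. In the experiments of [11], I-LSR can take far fewer iterations than MM. To our knowledge, no bound on its number of iterations has been published.

We find the exact worst-case contraction factor in terms of the intransitivity of the data (Theorems 4.1 and 4.2). It does not depend on the number of items, the graph, the sample sizes or the range of the strengths. For sparse random data, whose intransitivity may be infinite, we show that $O(\log(n/\varepsilon)/\log\lambda)$ iterations give accuracy $\varepsilon$ (Theorem 5.1).

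Several ideas in the proofs come from other settings.

- The function $\tanh(F/4)$ has the form of Birkhoff's coefficient [2]. With $F$ a cycle affinity, it also bounds the response of a stationary distribution to the perturbation of one edge [17].
- Decomposing a stationary current into cycles is used in [16] to bound the asymmetry of correlations.
- Passing from a quadratic inequality to an entropy inequality by integration is familiar from contraction coefficients [4].
- Section 5 uses leave-one-out sequences as in [3], form-bounded potentials as in [12], and exponential test functions as in [7, 13].

Section 2 defines the map and Section 3 gives its basic properties. Sections 4 and 5 treat positive counts and random data, respectively. Section 6 compares I-LSR with MM on two examples, and Section 7 concludes.

## 2. The I-LSR map

There are $n$ items and a family $\mathcal A$ of *menus*, which are subsets of at least two items. For $i\in A\in\mathcal A$, let $W_{Ai}\ge0$ be the number of times that $i$ was chosen from $A$. Real counts are allowed. Put $W_A=\sum_iW_{Ai}>0$ and $N_i=\sum_AW_{Ai}$. Sums over $(A,i)$ always run over $i\in A$.

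A strength vector $\pi\in(0,\infty)^n$ is defined up to a positive multiple. With $\pi(A)=\sum_{i\in A}\pi_i$, the log-likelihood is
$$
\ell=\sum_A\ell_A,\qquad \ell_A(\pi)=\sum_{i\in A}W_{Ai}\log\frac{\pi_i}{\pi(A)} .
$$
Menus of size two give the Bradley–Terry model. A Plackett–Luce ranking enters as a sequence of choices from shrinking menus.

**Definition 2.1.** Given $\pi$, consider the continuous-time chain that jumps from $j$ to $i$ at rate $\sum_{A\supset\{i,j\}}W_{Ai}/\pi(A)$. The data are *irreducible* if this chain is. In that case the *I-LSR map* sends $\pi$ to the stationary vector $\pi'=T(\pi)$, which is the positive solution of
$$
\sum_{A\ni i}\frac{W_{Ai}\,\pi'(A)-W_A\,\pi'_i}{\pi(A)}=0,\qquad 1\le i\le n. \tag{1}
$$
The algorithm is $\pi^{[t+1]}=T(\pi^{[t]})$.

Irreducibility does not depend on $\pi$. It implies that the MLE $\pi^*$ exists and is unique up to scale [10], [19, §3.1]. We write $G(\pi)=\ell(\pi^*)-\ell(\pi)$ for the *likelihood gap*.

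**Problem 2.2.** How many iterations of $T$ are needed to approximate $\pi^*$? Must this number grow with the condition number of the comparison graph?

## 3. General properties of the I-LSR map

Assume in this section that the data are irreducible. Let $\mu_{Ai}=W_A\pi_i/\pi(A)$ be the fitted counts. In the coordinates $\theta=\log\pi$,
$$
\frac{\partial\ell_A}{\partial\theta_i}=W_{Ai}-\mu_{Ai},\qquad
-v^\top\nabla^2\ell_A\,v=\sum_{i\in A}\mu_{Ai}(v_i-V_A)^2, \tag{2}
$$
where $V_A=\sum_i\mu_{Ai}v_i/W_A$. For positive weights $\omega=(\omega_A)$, the Hessian of $\sum_A\omega_A\ell_A$ is therefore negative definite modulo constant vectors. Its maximizer $\pi^\omega$ depends smoothly on $\omega$, by the implicit function theorem. Define
$$
\bar\omega_i=\frac1{N_i}\sum_A W_{Ai}\,\omega_A,\qquad
R(\omega)=\sum_iN_i\log\bar\omega_i-\sum_AW_A\log\omega_A .
$$

**Lemma 3.1.** *Let $\pi'=T(\pi)$ and $\omega_A=\pi'(A)/\pi(A)$. Then $\pi'=\pi^\omega$ and $\ell(\pi')-\ell(\pi)\ge R(\omega)$. In particular, a fixed point of $T$ is the MLE.*

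*Proof.* Equation (1) reads $\sum_{A\ni i}\omega_A\big(W_{Ai}-W_A\pi'_i/\pi'(A)\big)=0$. By (2), this says that $\pi'=\pi^\omega$.

Equation (1) also gives $N_i\bar\omega_i=\widehat N_i\,\pi'_i/\pi_i$, where $\widehat N_i=\sum_{A\ni i}W_A\pi_i/\pi(A)$. Hence
$$
\ell(\pi')-\ell(\pi)=\sum_iN_i\log\frac{\pi'_i}{\pi_i}-\sum_AW_A\log\omega_A
=R(\omega)+\sum_iN_i\log\frac{N_i}{\widehat N_i}.
$$
The last sum is nonnegative because $\sum_i\widehat N_i=\sum_iN_i$. ∎

## 4. The case of positive counts

In this section $W_{Ai}>0$ whenever $i\in A$, and the data are irreducible. They need not come from the model.

A *cycle* consists of distinct items $i_s$ and distinct menus $A_s$, indexed by $s\in\mathbb Z_m$ with $m\ge2$, such that $\{i_s,i_{s+1}\}\subset A_s$. Its *affinity* is
$$
\sum_{s}\log\frac{W_{A_si_{s+1}}}{W_{A_si_s}} .
$$
The *intransitivity* $F$ is the largest affinity of a cycle, or zero if there is no cycle. Reversing a cycle changes the sign of its affinity, so $F\ge0$. Multiplying all the counts of a menu by one constant leaves $F$ unchanged.

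### 4.1. Main results

**Theorem 4.1.** *For every strength vector $\pi$,*
$$
G(T(\pi))\le\tanh^2(F/4)\,G(\pi).
$$
*Consequently, $\lceil\cosh^2(F/4)\log(1/\varepsilon)\rceil$ iterations reduce the gap to at most $\varepsilon$ times its initial value.*

**Theorem 4.2.** *Let $F>0$ and $\beta<\tanh^2(F/4)$. There are pairwise data on three items with intransitivity $F$, and an initial condition, such that*
$$
\lim_{t\to\infty}G(\pi^{[t+1]})/G(\pi^{[t]})>\beta .
$$

### 4.2. Auxiliary inequalities

We prove a quadratic inequality on one cycle, extend it to all graphs, and then integrate it. Write $\operatorname{osc}X=\max X-\min X$.

**Lemma 4.3.** *Suppose that $X_s=\rho_sX_{s+1}+(1-\rho_s)Y_s$ for $s\in\mathbb Z_m$, where $0<\rho_s<1$ and $\prod_s\rho_s=e^{-f}$. Then $\operatorname{osc}X\le\tanh(f/4)\operatorname{osc}Y$.*

*Proof.* If $Y$ is constant, so is $X$. Otherwise normalize to $\min Y=0$ and $\max Y=1$. Take $s\ne s'$ and iterate the recurrence along the two arcs between them. This gives
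$$
X_s-xX_{s'}\le1-x,\qquad yX_s-X_{s'}\le0,
$$
with $x,y\in(0,1)$ and $xy=e^{-f}$. Multiply the first inequality by $1-y$, the second by $1-x$, and add:
$$
X_s-X_{s'}\le\frac{(1-x)(1-y)}{1-xy}\le\frac{(1-\sqrt{xy})^2}{1-xy}=\tanh(f/4).\qquad ∎
$$

**Lemma 4.4.** *Let $a_s,b_s>0$ for $s\in\mathbb Z_m$. Put $f=\sum_s(a_s+b_s)$, $\alpha_s=e^{a_s}-e^{-b_s}$ and $\beta_s=e^{b_{s+1}}-e^{-a_s}$. Then every $U\in\mathbb R^m$ satisfies*
$$
\min_c\sum_s\alpha_s(U_s-c)^2\le\sinh^2(f/4)\sum_s\frac{(U_{s+1}-U_s)^2}{\beta_s}.
$$

*Proof.* Let $U$ minimize the last sum subject to $\sum\alpha_sU_s=0$ and $\sum\alpha_sU_s^2=1$, and let $\gamma$ be the minimum. With $y_s=(U_{s+1}-U_s)/\beta_s$, the Lagrange equations are
$$
y_{s-1}-y_s=\gamma\alpha_sU_s .
$$
Define $V_s=U_s-e^{-a_s}y_s=U_{s+1}-e^{b_{s+1}}y_s$. Eliminating $y_s$ gives
$$
U_s=\rho_sU_{s+1}+(1-\rho_s)V_s,\qquad\rho_s=e^{-a_s-b_{s+1}}.
$$
Substituting $y_s=e^{a_s}(U_s-V_s)$ and $y_{s-1}=e^{-b_s}(U_s-V_{s-1})$ into the Lagrange equations gives
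$$
V_s=\rho'_sV_{s-1}+(1-\rho'_s)(1+\gamma)U_s,\qquad\rho'_s=e^{-a_s-b_s}.
$$
Both $\prod\rho_s$ and $\prod\rho'_s$ equal $e^{-f}$. Applying Lemma 4.3 once in each orientation,
$$
\operatorname{osc}U\le\tanh^2(f/4)(1+\gamma)\operatorname{osc}U .
$$
Since $U$ is not constant, $\gamma\ge1/\sinh^2(f/4)$. ∎

**Lemma 4.5.** *Let $\mu$ be the fitted counts at the MLE and let $J=W-\mu$. For all $U,V\in\mathbb R^{\mathcal A}$ and $u,v\in\mathbb R^n$,*
$$
\Big|\sum_{A,i}J_{Ai}U_Av_i\Big|\le\sinh(F/4)
\Big(\sum_{A,i}W_{Ai}(U_A-u_i)^2\Big)^{1/2}
\Big(\sum_{A,i}\mu_{Ai}(v_i-V_A)^2\Big)^{1/2}.
$$

*Proof.* Orient the pair $(A,i)$ from $A$ to $i$ if $J_{Ai}>0$, and from $i$ to $A$ if $J_{Ai}<0$. All row and column sums of $J$ vanish, so $|J|$ is a circulation. It is therefore a sum of simple directed cycles $\mathcal C$ with weights $w_{\mathcal C}>0$:
$$
\sum_{\mathcal C\ni(A,i)}w_{\mathcal C}=|J_{Ai}|. \tag{3}
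$$

Fix one such cycle, $i_s\to A_s\to i_{s+1}$, and put
$$
a_s=\log\frac{W_{A_si_{s+1}}}{\mu_{A_si_{s+1}}}>0,\qquad b_s=\log\frac{\mu_{A_si_s}}{W_{A_si_s}}>0 .
$$
The ratios $\mu_{A_si_{s+1}}/\mu_{A_si_s}=\pi^*_{i_{s+1}}/\pi^*_{i_s}$ have product one. Thus $\sum(a_s+b_s)$ is the affinity of the cycle, and it is at most $F$.

The two values of $|J|/\mu$ at the menu $A_s$ are $e^{a_s}-1$ and $1-e^{-b_s}$, with sum $\alpha_s$. The two values of $|J|/W$ at the item $i_{s+1}$ are $1-e^{-a_s}$ and $e^{b_{s+1}}-1$, with sum $\beta_s$. The inequality $(x+y)^2/(r+r')\le x^2/r+y^2/r'$ now gives
$$
\sum_s\frac{(U_{A_{s+1}}-U_{A_s})^2}{\beta_s}\le E_{\mathcal C}:=\sum_{(A,i)\in\mathcal C}\frac{W_{Ai}}{|J_{Ai}|}(U_A-u_i)^2,
$$
$$
\sum_s\frac{(v_{i_{s+1}}-v_{i_s})^2}{\alpha_s}\le E'_{\mathcal C}:=\sum_{(A,i)\in\mathcal C}\frac{\mu_{Ai}}{|J_{Ai}|}(v_i-V_A)^2 .
$$

The cycle contributes $w_{\mathcal C}\sum_s(U_{A_s}-c)(v_{i_{s+1}}-v_{i_s})$ to $\sum J_{Ai}U_Av_i$, for any constant $c$. By Cauchy–Schwarz and Lemma 4.4, this is at most $w_{\mathcal C}\sinh(F/4)\sqrt{E_{\mathcal C}E'_{\mathcal C}}$ in absolute value. Sum over the cycles, apply Cauchy–Schwarz again, and use (3). ∎

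The next result bounds the likelihood lost by any reweighting of the menus.

**Proposition 4.6.** *For all positive weights $\omega$, we have $G(\pi^\omega)\le\sinh^2(F/4)\,R(\omega)$.*

*Proof.* For $h\in[0,1]$, let $\omega_A(h)=1+h(\omega_A-1)$. The data $W_{Ai}(h)=\omega_A(h)W_{Ai}$ have intransitivity $F$. Let $\theta(h)$ be their centered log-MLE, $\mu(h)$ their fitted counts, and $\phi(h)$ their maximal log-likelihood. By optimality, $\phi'(h)=\sum_A(\omega_A-1)\ell_A(\theta(h))$. Hence
$$
G(\pi^\omega)=\phi(0)-\phi(1)+\phi'(1)=\int_0^1h\,\phi''(h)\,dh. \tag{4}
$$

Put $v=\theta'(h)$ and $U_A=(\omega_A-1)/\omega_A(h)$, and let $V_A$ be the $\mu(h)$-mean of $v$ on $A$. Then
$$
\phi''(h)=\sum_{A,i}\big(W_{Ai}(h)-\mu_{Ai}(h)\big)U_Av_i=\sum_{A,i}\mu_{Ai}(h)(v_i-V_A)^2 .
$$
The first equality follows from (2). For the second, differentiate $\sum_A\omega_A(h)\nabla\ell_A(\theta(h))=0$ and take the scalar product with $v$.

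Apply Lemma 4.5 to $W(h)$ with $u_i=(\bar\omega_i-1)/(1+h(\bar\omega_i-1))$. This is the mean of $U$ under the weights $(W_{Ai}(h))_A$. We obtain
$$
\phi''(h)\le\sinh^2(F/4)\sum_{A,i}W_{Ai}(h)(U_A-u_i)^2,
$$
and the last sum equals
$$
\sum_A\frac{W_A(\omega_A-1)^2}{1+h(\omega_A-1)}-\sum_i\frac{N_i(\bar\omega_i-1)^2}{1+h(\bar\omega_i-1)} .
$$
Insert this into (4) and use
$$
\int_0^1\frac{h(w-1)^2}{1+h(w-1)}\,dh=w-1-\log w .
$$
The linear terms cancel, because $\sum_AW_A(\omega_A-1)=\sum_iN_i(\bar\omega_i-1)$. The logarithmic terms give $R(\omega)$. ∎

### 4.3. Proofs of the main results

*Proof of Theorem 4.1.* Let $\pi'=T(\pi)$. Proposition 4.6 and Lemma 3.1 give
$$
G(\pi')\le\sinh^2(F/4)\big(G(\pi)-G(\pi')\big).
$$
Rearranging proves the inequality. The iteration count follows from $\tanh^2=1-\cosh^{-2}$. ∎

For the lower bound we use data on which $T$ is linear. Products of vectors are taken entrywise.

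**Lemma 4.7.** *Let $n\ge3$, $\pi^*\in(0,\infty)^n$ and $\rho_s\in(0,1)$ for $s\in\mathbb Z_n$. Put $p_s=\pi^*_{s+1}/(\pi^*_s+\pi^*_{s+1})$. On the menus $A_s=\{s,s+1\}$, set*
$$
W_{A_s,s+1}=\frac1{(1-\rho_s)(1-p_s)},\qquad W_{A_s,s}=\frac{\rho_s}{(1-\rho_s)p_s}.
$$
*Then $F=-\sum_s\log\rho_s$, the MLE is $\pi^*$, and $T(\pi^*z)=\pi^*Pz$, where $r=Pz$ is the solution of*
$$
r_s=\rho_sr_{s+1}+(1-\rho_s)\big((1-p_s)z_s+p_sz_{s+1}\big). \tag{5}
$$

*Proof.* The value of $F$ follows from $\prod_sp_s/(1-p_s)=1$. Since $\prod\rho_s<1$, equation (5) has a unique solution, and it is positive. In the chain defined by $\pi^*z$, the net flow of $\pi^*r$ from $s$ to $s+1$ is
$$
\frac{r_s-\rho_sr_{s+1}}{(1-\rho_s)((1-p_s)z_s+p_sz_{s+1})}=1 .
$$
It does not depend on $s$, so $\pi^*r$ is stationary. Finally, $P\mathbf1=\mathbf1$, so $\pi^*$ is a fixed point. ∎

*Proof of Theorem 4.2.* For small $\delta>0$, take $n=3$ and
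$$
\pi^*=(1,\delta,\delta^2),\qquad\rho_1=\rho_2=e^{-(F-\delta)/2},\qquad\rho_3=e^{-\delta}.
$$
As $\delta\to0$, (5) tends to the nonsingular system
$$
r_1=\rho r_2+(1-\rho)z_1,\qquad r_2=\rho r_3+(1-\rho)z_2,\qquad r_3=r_1,
$$
with $\rho=e^{-F/2}$. In the limit, $r$ does not depend on $z_3$, and $r_1-r_2=\tanh(F/4)(z_1-z_2)$. The limiting matrix thus has the simple eigenvalues $1$, $\tanh(F/4)$ and $0$.

For small $\delta$, the matrix $P$ therefore has a real eigenvalue $\zeta\in(0,1)$ with $\zeta^2>\beta$, and a nonconstant eigenvector $w$. Scale $w$ so that $\mathbf1+w>0$. Then $\pi^*(\mathbf1+\zeta^tw)$ is an orbit. The Hessian of $G$ is positive definite modulo constants, so the ratio of consecutive gaps tends to $\zeta^2$. ∎

## 5. The case of random data

Let $n\ge3$. Fix menus $A_1,\dots,A_N$, repeated or not, with $2\le|A_s|\le k$. Let the true strengths $\pi^\circ$ have entries in $[1,\kappa]$. One winner is drawn independently from each $A_s$, with probabilities $p_{si}=\pi^\circ_i/\pi^\circ(A_s)$.

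The Laplacian of the comparison graph is $L=\sum_sL_s$, where
$$
x^\top L_sx=|x|_s^2:=\sum_{\{i,j\}\subset A_s}(x_i-x_j)^2 .
$$
Its second smallest eigenvalue is the algebraic connectivity $\lambda$. This quantity is not normalized by the degrees, so adding comparisons never decreases it.

### 5.1. Main result

Let $\theta^{[t]}$ and $\theta^*$ be $\log\pi^{[t]}$ and $\log\pi^*$, shifted to have sum zero.

**Theorem 5.1.** *There are constants $C_0$ and $C_*$, depending only on $k$ and $\kappa$, with the following property. Suppose that $\lambda\ge C_0\log^5n$ and that $\pi^{[0]}$ is uniform. Then, with probability at least $1-n^{-10}$, the data are irreducible and, for all $t\ge1$,*
$$
\frac{|\theta^{[t]}-\theta^*|_2}{\sqrt n}\le\left(C_*\sqrt{\frac{\log^3n}{\lambda}}\right)^{t}\le\lambda^{-t/5}.
$$

Thus $\lceil5\log(\sqrt n/\varepsilon)/\log\lambda\rceil$ iterations give every coordinate of $\theta^*$ to accuracy $\varepsilon$. On Erdős–Rényi graphs with one comparison per edge, the hypothesis is within a polylogarithmic factor of the connectivity threshold.

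### 5.2. Auxiliary norms and their properties

Below, $c$ and $C$ are positive constants depending only on $k$ and $\kappa$. Put $\epsilon=\sqrt{(\log n)/\lambda}\le1$ and $M=L+\lambda I$. Define
$$
\|g\|^2=g^\top Mg,\qquad\|f\|_*=\sup_{\|g\|\le1}f^\top g,\qquad[f]=\sup_{\|g\|\le1}\Big|\sum_if_ig_i^2\Big|,
$$
$$
\Gamma_i(x)=\sum_{s:\,i\in A_s}|x|_s^2,\qquad\mathcal N(x)=|x|_\infty+[\Gamma(x)]^{1/2}.
$$
The iteration will contract in the norm $\|\cdot\|$ as long as it stays in a small ball of the norm $\mathcal N$. We use the following immediate facts.

- If $|f|\le f'$ entrywise, then $[f]\le[f']$. Also $[\mathbf1]=1/\lambda$.
- We have $|\sum_if_ig_ig'_i|\le[f]\,\|g\|\,\|g'\|$.
- We have $\Gamma_i(x)\le x^\top Lx\le\sum_j\Gamma_j(x)\le k\,x^\top Lx$.
- If $\sum_ix_i=0$, then $\|x\|^2\le2x^\top Lx$.
- Taking $g=\mathbf 1$ gives $\|x\|\le\sqrt{\lambda n}\,\mathcal N(x)$.

Let $\tau_s=\operatorname{tr}(M^{-1}L_s)$ and $\sigma_i=\sum_{s:\,i\in A_s}\tau_s$. Then $\tau_s\le k^2/\lambda$ and $|x|_s^2\le\tau_s\|x\|^2$.

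**Lemma 5.2.** $[\sigma]\le C/\lambda$.

*Proof.* For a set $S$ of items, the matrix $\sum_{A_s\subset S}L_s$ is dominated by $M$ and has rank at most $|S|$. Hence $\sum_{A_s\subset S}\tau_s\le|S|$. Integrating over the level sets of $g^2$ gives $\sum_s\tau_s\min_{A_s}g^2\le|g|_2^2$. Since $\max_{A_s}g^2\le2\min_{A_s}g^2+2|g|_s^2$, it follows that
$$
\sum_i\sigma_ig_i^2\le2k|g|_2^2+2k^3\,g^\top Lg/\lambda\le C\|g\|^2/\lambda.\qquad ∎
$$

**Lemma 5.3.** *Let $H$ be a graph Laplacian with edge weights satisfying $c|L_{ij}|\le h_{ij}\le C|L_{ij}|$, and let $H^+$ be its pseudoinverse. Then*
$$
\|H^+f\|\le C\|f\|_*,\qquad\mathcal N(H^+f)\le C\,[f]\log n .
$$

*Proof.* Let $y=H^+f$. The first bound follows from $\|y\|^2\le Cy^\top Hy=Cy^\top f$.

For the second bound, testing with $g=\mathbf1$ shows that the mean $\bar f$ satisfies $[\bar f\mathbf1]\le[f]$. We may thus assume that $Hy=f\ne0$.

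Let $m$ be a median of $y$, let $z=\pm c/(2[f])$, and let $g=e^{z(y-m)/2}$. The inequality $(a-b)(e^a-e^b)\ge4(e^{a/2}-e^{b/2})^2$ gives
$$
4c\,g^\top Lg\le z\sum_if_ig_i^2\le\tfrac c2\|g\|^2 .
$$
So $7g^\top Lg\le\lambda|g|_2^2$. Put $\gamma=|g|_2/\sqrt n$. By the definition of $\lambda$, the mean of $g$ is at least $\sqrt{6/7}\,\gamma$. The mean is also at most $1+\gamma/\sqrt2$, because $g>1$ on at most half of the items. Hence $\gamma\le5$ and $g_i^2\le25n$ for every $i$. Using both signs of $z$ and $\sum y_i=0$, we get $|y|_\infty\le C[f]\log n$.

Now take any $g$ with $\|g\|=1$, and put $E=\sum_ig_i^2\sum_jh_{ij}(y_i-y_j)^2$. Then $\sum_ig_i^2\Gamma_i(y)\le CE$. The identity $\sum_jh_{ij}(y_i-y_j)^2=2y_if_i-(H(y^2))_i$ gives
$$
E=2\sum_if_i(y_ig_i)g_i-\sum_{i<j}h_{ij}(g_i^2-g_j^2)(y_i^2-y_j^2)\le2[f]\,\|yg\|+C|y|_\infty\sqrt E .
$$
By the product rule, $\|yg\|\le C(|y|_\infty+\sqrt E)$. Therefore $\sqrt E\le C([f]+|y|_\infty)$, which completes the proof. ∎

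We use two concentration inequalities for independent centered summands.

**(B)** [21, Theorem 1.6] Suppose that the $n\times n$ matrices $Z_s$ have operator norm at most $a$, and that $\sum\mathbb EZ_sZ_s^\top$ and $\sum\mathbb EZ_s^\top Z_s$ have operator norm at most $v$. Then
$$
\mathbb P\Big(\big\|\textstyle\sum Z_s\big\|_{\rm op}\ge z\Big)\le2n\exp\big(-z^2/(2v+2az/3)\big).
$$

**(H)** [18, Theorem 3.5] Suppose that the vectors $X_s$ of a Euclidean space have norms at most $a_s$. Then the norm of $\sum X_s$ exceeds $z$ with probability at most $2\exp(-z^2/(2\sum a_s^2))$.

Call an event *likely* if it has probability at least $1-n^{-20}$.

**Lemma 5.4.** *Let $B_s$ be independent centered matrices such that $|v^\top B_su|\le C|u|_s\max_{A_s}|v|$ for all $u,v$. Then it is likely that $\|\sum_sB_su\|_*\le C\epsilon\|u\|$ for all $u$.*

*Proof.* We have $\|B_su\|_*^2\le C|u|_s^2/\lambda$ and $\|B_s^\top v\|_*^2\le C\tau_s\sum_{i\in A_s}v_i^2$. Their sums over $s$ are at most $C\|u\|^2/\lambda$ and, by Lemma 5.2, $C\|v\|^2/\lambda$. Also $\|B_su\|_*\le C\|u\|/\lambda$. Apply (B) to $Z_s=M^{-1/2}B_sM^{-1/2}$, with both parameters equal to $C/\lambda$. ∎

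### 5.3. Proof of the main result

We confine the iteration to a ball of $\mathcal N$ by a projection, and then show that the projection never acts. Put $\eta=C_1\epsilon\log n$ and
$$
\mathcal B=\Big\{x:\ \sum_ix_i=0,\ \mathcal N(x)\le\eta\Big\}.
$$
The constant $C_1\ge1$ is chosen large first, and $C_0$ afterwards. In this way $\eta\log n\le C_1/\sqrt{C_0}$ is as small as needed. The constants $C$ depend on neither $C_0$ nor $C_1$.

#### 5.3.1. The equation of one step

Let $Y_{si}$ indicate that $i$ wins in $A_s$. Put $\xi_{si}=Y_{si}-p_{si}$, so that $\sum_i\xi_{si}=0$. For deterministic weights $\omega_s\in[1,\kappa]$, define
$$
S_{si}(x)=\sum_{j\in A_s}p_{sj}e^{x_j-x_i},\qquad
\Phi_i(x,y)=\sum_{s:\,i\in A_s}\omega_s\frac{Y_{si}S_{si}(y)-p_{si}}{S_{si}(x)} .
$$
With $\pi=\pi^\circ e^x$ and $\pi'=\pi^\circ e^y$, we have
$$
e^{y_i-x_i}\Phi_i(x,y)=\sum_{s:\,i\in A_s}\omega_s\frac{Y_{si}\pi'(A_s)-\pi'_i}{\pi(A_s)} . \tag{6}
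$$
For $\omega_s=1$, the equation $\Phi(x,y)=0$ is therefore (1). For $\omega_s=\pi^\circ(A_s)/|A_s|$, the equation $\Phi(0,y)=0$ is (1) at the uniform vector. We use the latter weights at step $t=0$ and the former at steps $t\ge1$. All estimates below are made for both choices.

Let $D_{si}x=\sum_jp_{sj}(x_j-x_i)$. Expanding at the origin gives
$$
\Phi(x,y)=\Xi-Hy+K(y-x)+Q(x,y),
$$
where $Q$ is the second-order remainder and
$$
\Xi_i=\sum_{s:\,i\in A_s}\omega_s\xi_{si},\qquad(Kx)_i=\sum_{s:\,i\in A_s}\omega_s\xi_{si}D_{si}x .
$$
The matrix $H$ is the deterministic Laplacian with weights $h_{ij}=\sum_{A_s\supset\{i,j\}}\omega_sp_{si}p_{sj}$. Lemma 5.3 applies to it.

Each summand of $\Phi_i$ is a function of the differences $x_j-x_i$ and $y_j-y_i$, for $j\in A_s$. On $\mathcal B^2$ its second derivatives are bounded by $C$, for any $Y_{si}\in[0,1]$. By Cauchy–Schwarz, for arguments in $\mathcal B$,
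$$
|Q_i(x,y)-Q_i(\tilde x,\tilde y)|^2\le C\big(\Gamma_i(x)+\Gamma_i(y)+\Gamma_i(\tilde x)+\Gamma_i(\tilde y)\big)\big(\Gamma_i(x-\tilde x)+\Gamma_i(y-\tilde y)\big).
$$
Taking $\tilde x=\tilde y=0$ gives the first bound below. Pairing with a vector $g$ and using $\sum_ig_i^2\Gamma_i\le\eta^2\|g\|^2$ on $\mathcal B$ gives the second:
$$
[Q(x,y)]\le C\eta^2,\qquad\|Q(x,y)-Q(\tilde x,\tilde y)\|_*\le C\eta\big(\|x-\tilde x\|+\|y-\tilde y\|\big). \tag{7}
$$

#### 5.3.2. Bounds on the noise

For each item $i$, define $\Phi^{(i)}$ and $K^{(i)}$ by replacing $(Y_{sj})_j$ with $(p_{sj})_j$ in every menu that contains $i$. Each of the following bounds is likely, uniformly in $u$:
$$
\|Ku\|_*\le C\epsilon\|u\|,\qquad\|K^{(i)}u\|_*\le C\epsilon\|u\|, \tag{8}
$$
$$
[\Xi]\le C\epsilon,\qquad(Ku)_i^2\le C\sigma_i\|u\|^2\log n . \tag{9}
$$
The bounds (8) are instances of Lemma 5.4. For $[\Xi]$, fix an item $a(s)\in A_s$ and apply the same lemma to
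$$
v^\top B_su=\omega_s\sum_{j\in A_s}\xi_{sj}(v_j+v_{a(s)})(u_j-u_{a(s)}),
$$
noting that $\sum_sg^\top B_sg=\sum_j\Xi_jg_j^2$. The last bound follows from (H) in the norm $\|\cdot\|_*$, since the functional $D_{si}$ has norm at most $\sqrt{\tau_s}$.

#### 5.3.3. The projected orbit

On $\mathcal B^2$, define
$$
\Psi(x,y)=y+H^+\Phi(x,y)=H^+\big(\Xi+K(y-x)+Q(x,y)\big).
$$
By (7), (8) and Lemma 5.3,
$$
\|\Psi(x,y)-\Psi(\tilde x,\tilde y)\|\le q\big(\|x-\tilde x\|+\|y-\tilde y\|\big), \tag{10}
$$
where $q=C\eta$ and $\eta\le q\le1/8$.

Let $\Pi$ be the projection onto the compact convex set $\mathcal B$ in the norm $\|\cdot\|$. It is nonexpansive and does not depend on the winners. Set $x^0=0$, and let $x^{t+1}$ be the unique solution in $\mathcal B$ of $y=\Pi\Psi(x^t,y)$.

For $t\ge1$, the map $x^t\mapsto x^{t+1}$ is one and the same $2q$-contraction of $\mathcal B$. Its fixed point $x^\infty$ satisfies
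$$
\|x^t-x^\infty\|\le2\eta\sqrt{\lambda n}\,(2q)^{t-1},\qquad t\ge1. \tag{11}
$$
Here $\eta\sqrt\lambda=C_1\log^{3/2}n$. If $C_0$ is large enough, it follows that
$$
\|x^t-x^n\|\le1\qquad\text{for all }t\ge n. \tag{12}
$$

#### 5.3.4. Leaving out one item

Define an orbit $x^{t,i}\in\mathcal B$ in the same way from $\Phi^{(i)}$. Set it equal to zero if the bound on $K^{(i)}$ in (8) fails for either choice of weights. This orbit depends only on the winners of the menus that do not contain $i$.

Conditionally on those winners, (H) shows that the following bounds are likely, for each $t\le n$:
$$
(Kx^{t,i})_i^2\le C\,\Gamma_i(x^{t,i})\log n, \tag{13}
$$
$$
\big\|(\Phi-\Phi^{(i)})(x^{t,i},x^{t+1,i})\big\|_*^2\le C\Big(\sigma_i+\frac{\Gamma_i(x^{t,i})+\Gamma_i(x^{t+1,i})}{\lambda}\Big)\log n. \tag{14}
$$
To check (14), note that a menu $A_s\ni i$ contributes the centered vector $(\omega_s\xi_{sj}S_{sj}(y)/S_{sj}(x))_{j\in A_s}$. This is $\omega_s(\xi_{sj})_j$, whose entries sum to zero, plus a vector of Euclidean length at most $C(|x|_s+|y|_s)$. Its squared $\|\cdot\|_*$-norm is therefore at most $C\tau_s+C(|x|_s^2+|y|_s^2)/\lambda$.

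We have used at most $10n^2$ likely events. From now on assume that they all hold, which has probability at least $1-n^{-10}$.

Put $d^t_i=\|x^t-x^{t,i}\|^2$, so that $\Gamma_i(x^{t,i})\le2\Gamma_i(x^t)+2d_i^t$. By (10), (14) and Lemma 5.3,
$$
d_i^{t+1}\le(4q^2+C\epsilon^2)(d_i^t+d_i^{t+1})+C\sigma_i\log n+C\epsilon^2\big(\Gamma_i(x^t)+\Gamma_i(x^{t+1})\big).
$$
Apply $[\,\cdot\,]$ to this entrywise inequality and use Lemma 5.2:
$$
[d^{t+1}]\le\tfrac14\big([d^t]+[d^{t+1}]\big)+C\epsilon^2 .
$$
Since $d^0=0$, we conclude that $[d^t]\le C\epsilon^2$ for $t\le n$.

Next, (9) and (13) give
$$
|(Kx^t)_i|\le C\sqrt{\Gamma_i(x^{t,i})\log n}+C\sqrt{\sigma_id_i^t\log n}\le C\big((1+\sigma_i)\log n+\Gamma_i(x^t)+d_i^t\big).
$$
Thus, for $t\le n$,
$$
[Kx^t]\le C\eta^2 . \tag{15}
$$
For $t>n$, (9) and (12) give $|(K(x^t-x^n))_i|\le C(\sigma_i+\log n)$. So (15) holds for all $t$.

#### 5.3.5. Removing the projection

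Lemma 5.3, together with (7), (9) and (15), yields
$$
\mathcal N\big(\Psi(x^t,x^{t+1})\big)\le C(\epsilon+\eta^2)\log n\le\eta,
$$
provided that $C_1\ge2C$ and $C\eta\log n\le1/2$. The projection therefore does not act. Hence $H^+\Phi(x^t,x^{t+1})=0$, which means that $\Phi(x^t,x^{t+1})$ is a constant vector.

The right side of (6) sums to zero over $i$, so this constant is zero. (A conservation identity is used in a similar way in [9] to exclude motion along a line of fixed points.)

In particular, the first chain has the positive stationary vector $\pi^\circ e^{x^1}$, so all its communicating classes are closed. Its underlying undirected graph is connected, because $\lambda>0$ and each menu is linked through its winner. The data are therefore irreducible.

By induction, $\pi^{[t]}$ is proportional to $\pi^\circ e^{x^t}$ for $t\ge1$. By continuity and Lemma 3.1, $\pi^\circ e^{x^\infty}$ is the MLE. Finally, (11) gives
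$$
|\theta^{[t]}-\theta^*|_2\le\|x^t-x^\infty\|/\sqrt\lambda\le\sqrt n\,(2q)^t .
$$
Here $2q=C_*\sqrt{\log^3n/\lambda}$, with $C_*$ independent of $C_0$. Since $\log^{3/2}n\le(\lambda/C_0)^{3/10}$, we have $2q\le\lambda^{-1/5}$ for large $C_0$. This proves Theorem 5.1. ∎

## 6. Examples

The MM map is $\theta_i\mapsto\theta_i+\log(N_i/\widehat N_i)$, with $\widehat N_i$ as in Lemma 3.1. Its Jacobian at the MLE is $I+\operatorname{diag}(N_i)^{-1}\nabla^2\ell$.

### 6.1. A long ring

In Lemma 4.7, take $\pi^*=\mathbf1$ and $\rho_s=\rho=e^{-F/n}$. The eigenvalues of $P$ are
$$
\frac{(1-\rho)(1+\zeta)}{2(1-\rho\zeta)},\qquad\zeta^n=1 .
$$
As $n\to\infty$, the largest modulus with $\zeta\ne1$ tends to $F/\sqrt{F^2+4\pi^2}$. The corresponding rate of MM is $\cos^2(\pi/n)$. For fixed $F$, halving the error in the slowest direction near the MLE takes a bounded number of I-LSR steps and order $n^2$ MM steps.

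### 6.2. Two communities

Split the items into two equal groups and compare each pair within a group once. Add one comparison along each edge of a $d$-regular bipartite graph between the groups, with $d=\lceil\sqrt n\rceil$. For large $n$ we have $\lambda=2d$. By Theorem 5.1, with high probability seven I-LSR steps give every coordinate of $\theta^*$ to accuracy $1/n$.

For MM, let $v$ equal $1$ on one group and $-1$ on the other. Then
$$
-v^\top\nabla^2\ell\,v\le nd/2,\qquad\min_c\sum_iN_i(v_i-c)^2\ge2\binom{n/2}{2}.
$$
Its local rate is therefore $1-O(n^{-1/2})$.

## 7. Conclusions

In both settings studied here, the number of I-LSR iterations is bounded independently of the condition number of the comparison graph. For positive counts, the worst-case contraction factor of the likelihood gap is exactly $\tanh^2(F/4)$. For random choices from the model, a polylogarithmic algebraic connectivity gives a contraction rate of $\lambda^{-1/2}$, up to logarithmic factors.

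The bounds count exact stationary-distribution computations, each of which generally costs more than an MM step. Theorem 4.1 is most informative when $F$ is moderate. Theorem 5.1 assumes fixed menus of bounded size and a bounded strength ratio. We have not determined whether its hypothesis can be weakened to $\lambda\ge C\log n$.

## References

1. Agarwal A., Patil P., Agarwal S. Accelerated spectral ranking. *ICML*, 2018.
2. Birkhoff G. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.
3. Chen Y., Fan J., Ma C., Wang K. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47, 2019.
4. Choi M.-D., Ruskai M. B., Seneta E. Equivalence of certain entropy contraction coefficients. *Linear Algebra Appl.* 208/209, 1994.
5. Fan J., Lou Z., Wang W., Yu M. Spectral ranking inferences based on general multiway comparisons. arXiv:2308.02918.
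6. Fang S., Han R., Luo Y., Xu Y. Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727.
7. Gromov M., Milman V. D. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105, 1983.
8. Han R., Lu D., Xu Y. Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221.
9. Hansen R., Vera M., Estienne L., Ferrer L., Piantanida P. On the stability of a non-hyperbolic nonlinear map with non-bounded set of non-isolated fixed points with applications to machine learning. arXiv:2401.03051.
10. Hunter D. R. MM algorithms for generalized Bradley–Terry models. *Ann. Statist.* 32, 2004.
11. Maystre L., Grossglauser M. Fast and accurate inference of Plackett–Luce models. *NIPS*, 2015.
12. Maz'ya V. G., Verbitsky I. E. The Schrödinger operator on the energy space: boundedness and compactness criteria. *Acta Math.* 188, 2002.
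13. Moser J. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 1961.
14. Negahban S., Oh S., Shah D. Rank Centrality: ranking from pairwise comparisons. *Oper. Res.* 65, 2017.
15. Newman M. E. J. Efficient computation of rankings from pairwise comparisons. *J. Mach. Learn. Res.* 24, 2023.
16. Ohga N., Ito S., Kolchinsky A. Thermodynamic bound on the asymmetry of cross-correlations. *Phys. Rev. Lett.* 131, 077101, 2023.
17. Owen J. A., Gingrich T. R., Horowitz J. M. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. *Phys. Rev. X* 10, 011066, 2020.
18. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
19. Qu Z., Galichon A., Gao W., Ugander J. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
20. Thiede E. H., Van Koten B., Weare J., Dinner A. R. Eigenvector method for umbrella sampling enables error analysis. *J. Chem. Phys.* 145, 2016.
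21. Tropp J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
22. Vojnović M., Yun S.-Y., Zhou K. Convergence rates of gradient descent and MM algorithms for Bradley–Terry models. *AISTATS*, 2020.
23. Zermelo E. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* 29, 1929.
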